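# THE GENERALIZED VON NEUMANN–JORDAN CONSTANT AT LARGE EXPONENTS: THE THRESHOLD FOR THE (DL)-CONDITION AND NORMAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask for the largest number $\theta_p$ such that $C_{NJ}^{(p)}(X)<\theta_p$ forces a real Banach space $X$ to have the (DL)-condition, property (D), or normal structure. Put $\kappa_p=\max_{0\le t\le1}\frac{(1+t)^p+1}{2^{p-1}(1+t^p)}$. For each of the three properties we prove that $\theta_p>\kappa_p$ for every $p>1$, and that
$$\theta_p=\kappa_p+\exp\big(-(1+o(1))(\ln2)^2\,p\,2^{p-1}\big)\qquad(p\to\infty).$$
We also prove that all three properties hold when the modulus of convexity satisfies $\liminf_{s\to0^+}\delta_X(1+s)\log_2(1/s)/s>1/2$, and that $1/2$ cannot be lowered. Fixed point theorems for nonexpansive mappings with compact convex values follow.

**KEYWORDS:** Generalized von Neumann–Jordan constant; (DL)-condition; Normal structure; Modulus of convexity; Multivalued nonexpansive mapping.

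**AMS Subject Classification:** 46B20, 47H10

## 1. INTRODUCTION

By Kirk's theorem [14], reflexive Banach spaces with normal structure have the fixed point property for singlevalued nonexpansive mappings. To treat multivalued mappings, Dhompongsa et al. [3, 4] isolated two related properties, the Domínguez–Lorenzo condition ((DL)-condition) and property (D). All three properties are commonly verified by bounding a geometric constant of the space.

In what follows, $X$ is a real Banach space of dimension at least two, with unit ball $B_X$ and unit sphere $S_X$. The generalized von Neumann–Jordan constant of Cui et al. [2] is
$$C_{NJ}^{(p)}(X)=\sup\left\{\frac{\|x+y\|^p+\|x-y\|^p}{2^{p-1}(\|x\|^p+\|y\|^p)}:(x,y)\ne(0,0)\right\},$$
and the modulus of convexity is
$$\delta_X(\varepsilon)=\inf\{1-\|x+y\|/2:\ x,y\in B_X,\ \|x-y\|\ge\varepsilon\}.$$

For $p=2$, normal structure was obtained below $5/4$ in [13], below $(3+\sqrt5)/4$ in [6], and below $(1+\sqrt3)/2$ in [5, 16]. For general $p$, Wang, Cui and Zhang [18] gave criteria for normal structure; see [8] for recent criteria involving related constants. Dinarvand [7] derived the (DL)-condition or property (D) by comparing $C_{NJ}^{(p)}(X)$ with four other coefficients. In particular, Theorem 3.4 of [7] shows that $C_{NJ}^{(p)}(X)<1+2^{-p}$ implies the (DL)-condition.

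The exponent in [7] may be chosen freely, so it is natural to ask how the best possible bound depends on it. This does not seem to have been studied. Fix one of the three properties, and let $\theta_p$ be the infimum of $C_{NJ}^{(p)}(X)$ over the spaces that fail it. Our purpose is to determine the behaviour of $\theta_p$ for large $p$. Put
$$\kappa_p=\max_{0\le t\le1}\frac{(1+t)^p+1}{2^{p-1}(1+t^p)}.\tag{1.1}$$
For $p=2$ this is the constant of [6]. We prove that $\theta_p>\kappa_p$ for all $p>1$, and that
$$\ln\frac1{\theta_p-\kappa_p}\sim(\ln2)^2\,p\,2^{p-1}\qquad(p\to\infty).\tag{1.2}$$

The proof leads to the endpoint of another classical criterion. Goebel [10] showed that $\delta_X(1)>0$ implies normal structure. Bynum [1] found spaces without normal structure for which $\delta_X(1+s)>0$ for all $s\in(0,1]$. Gao [9] proved that $\delta_X(1+s)>s/2$ for some $s$ is sufficient, and Jiao, Guo and Wang [12] refined this by means of the coefficient $R(1,X)$. We show that the critical growth near $s=0$ is slower than linear. The condition
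$$\Gamma(X):=\liminf_{s\to0^+}\frac{\delta_X(1+s)\log_2(1/s)}{s}>\frac12\tag{1.3}$$
implies all three properties, and no smaller constant does. Since (1.3) concerns all small $s$, it complements the one-point criteria of [9, 12] rather than containing them.

Testing the smoothness of $X^*$ on norming functionals is a standard device; compare Turett [17]. Our sufficient conditions come from iterating such a test. Our examples are renormings based on Bynum's idea [1] of measuring the positive and negative parts of a sequence separately.

## 2. PRELIMINARIES

The space $X$ has *normal structure* if every bounded closed convex set $D$ with more than one point contains a point $x$ with $\sup_{y\in D}\|x-y\|<\operatorname{diam}D$. It has *weak normal structure* if this holds for weakly compact $D$. It is *uniformly nonsquare* if $\sup_{x,y\in S_X}\min\{\|x+y\|,\|x-y\|\}<2$. Uniformly nonsquare spaces are reflexive [11].

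Let $E$ be nonempty, weakly compact and convex, and let $\{x_n\}\subset E$. The *asymptotic radius* $r(E,\{x_n\})$ is the minimum over $E$ of $y\mapsto\limsup_n\|x_n-y\|$. The *asymptotic center* $A(E,\{x_n\})$ is the set of minimizers. The sequence is *regular* if all its subsequences have the same asymptotic radius, and *asymptotically uniform* if they all have the same asymptotic center. For $A\subset E$, put $r_E(A)=\inf_{y\in E}\sup_{z\in A}\|z-y\|$.

The *(DL)-condition* asks for a number $\lambda\in[0,1)$ such that
$$r_E\big(A(E,\{x_n\})\big)\le\lambda\,r(E,\{x_n\})$$
for every such $E$ and every regular $\{x_n\}\subset E$. *Property (D)* asks for $\lambda\in[0,1)$ such that $r(E,\{y_n\})\le\lambda\,r(E,\{x_n\})$ whenever $\{x_n\}\subset E$ and $\{y_n\}\subset A(E,\{x_n\})$ are regular and asymptotically uniform with respect to $E$. The (DL)-condition implies property (D).

We write $KC(E)$ for the family of nonempty compact convex subsets of $E$, equipped with the Hausdorff metric.

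**Theorem 2.1** ([3, 4])**.** *If $X$ has property (D), then $X$ has weak normal structure, and every nonexpansive mapping $T:E\to KC(E)$ on a nonempty weakly compact convex set $E\subset X$ has a fixed point.*

For $t,\tau\in(0,1]$, let $\omega_X(t,\tau)$ be the least $\omega\ge0$ such that
$$\|x+ty\|+\tau\|x-ty\|\le1+t+\tau+\omega\qquad(x,y\in B_X).$$
Put $\omega_X(\tau)=\omega_X(1,\tau)$. The next lemma is essentially the duality of Lindenstrauss [15].

**Lemma 2.2.** *The number $\omega_X(t,\tau)$ is the least $\omega\ge0$ such that*
$$\|f-\tau g\|+t\|f+\tau g\|\le(1+t+\tau+\omega)\max\{\|f\|,\|g\|\}\qquad(f,g\in X^*).\tag{2.1}$$
*Moreover,*
$$\omega_X(t,\tau)\le\omega_X(\tau)=\sup_{0\le s\le1}\big(\tau s-2\delta_X(1+s)\big)^+.\tag{2.2}$$

*Proof.* For (2.1), take suprema over the unit balls in
$$f(x+ty)-\tau g(x-ty)=(f-\tau g)(x)+t(f+\tau g)(y).$$
The inequality in (2.2) follows from $x\pm ty=t(x\pm y)+(1-t)x$. The equality follows from the definition of $\delta_X$, since pairs with $\|x-y\|<1$ contribute nothing to $\omega_X(\tau)$. □

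Let $1<r<\infty$. We denote the norm of $\ell_r$ by $|\cdot|$, the positive cone by $\ell_r^+$, and the positive and negative parts of $f$ by $f^+$ and $f^-$. A *gauge* is a sublinear order-preserving function $Q:\ell_r^+\to[0,\infty)$. For a gauge $Q$, the function $f\mapsto Q(f^+)$ is sublinear on $\ell_r$.

**Lemma 2.3.** *For every $\zeta\in(0,1)$ there is $\alpha=\alpha(\zeta)\in(0,\zeta]$, depending also on $r$, with the following property. Let $Q_1,Q_2\le(1+\alpha)|\cdot|$ be gauges. Let $f,g\in\ell_r$ satisfy $|g|\le\alpha|f^+|$ and*
$$Q_1((f+g)^+)\ge(1-\alpha)|(f+g)^+|,\qquad Q_2((f-g)^+)\ge(1-\alpha)|(f-g)^+|.$$
*Then*
$$Q_1((f+g)^+)+Q_2((f-g)^+)\le Q_1(f^+)+Q_2(f^+)+\zeta|g|.$$

*Proof.* We may assume $f^+\ne0$. By the Hahn–Banach theorem there are linear functionals $u_i$ with $u_i(h)\le Q_i(h^+)$ for all $h$, with equality at $f+g$ for $i=1$ and at $f-g$ for $i=2$. They are positive and have norm at most $1+\alpha$. Hence
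$$u_i(f^+)\ge u_i(f)\ge(1-\alpha)(|f^+|-|g|)-(1+\alpha)|g|\ge(1-3\alpha)|f^+|.$$
So $\|u_1+u_2\|\ge2(1-3\alpha)$. Since $\ell_r^*$ is uniformly convex, $\|u_1-u_2\|\le\zeta$ if $\alpha$ is small enough. The left side of the asserted inequality equals $u_1(f)+u_2(f)+(u_1-u_2)(g)$, and the result follows. □

## 3. MAIN RESULTS

We first extract a system of functionals from the failure of the (DL)-condition.

**Lemma 3.1.** *Suppose that $X$ fails the (DL)-condition, and let $0<\varepsilon<1$. Then there are a weakly null sequence $\{x_n\}$, points $z_1,\dots,z_m\in B_X$, functionals $g_n\in S_{X^*}$ and $f_1,\dots,f_m\in B_{X^*}$, and a convex combination $\bar f$ of the $f_j$, such that for every $j$*
$$\lim_n\|x_n-z_j\|=\lim_ng_n(x_n-z_j)=1,\qquad\liminf_ng_n(z_j)\ge0,$$
$$f_j(z_j)\ge1-\varepsilon,\qquad\bar f(z_j)\le\varepsilon.$$

*Proof.* Put $\xi=\varepsilon/3$. Choose $E$ and a regular sequence $\{x_n\}\subset E$ whose asymptotic center $A$ satisfies $r_E(A)>(1-\xi^2)\,r(E,\{x_n\})$. The asymptotic radius is positive, since otherwise $A$ is a singleton. We normalize it to be $1$.

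Keeping the set $A$, pass to a weakly convergent subsequence, and translate so that its limit is $0\in E$. For $z\in A$ we have $\limsup_n\|x_n-z\|\le1$, and hence $\|z\|\le1$. By regularity, $\liminf_n\|x_n-y\|\ge1$ for all $y\in E$.

For each $y\in E$ there are $z\in A$ and $f\in B_{X^*}$ with $f(z-y)>1-\xi^2$. By weak compactness, finitely many pairs $(z_j,f_j)$, $j\le m$, suffice for all $y$. Thus the convex set $\{(f_j(z_j-y))_j:y\in E\}$ misses $(-\infty,1-\xi^2]^m$. Separation gives weights $w_j\ge0$ with sum $1$ such that
$$\sum_jw_jf_j(z_j-y)\ge1-\xi^2\qquad(y\in E).$$
Consequently $\sum_jw_j(1-f_j(z_j))\le\xi^2$, and $\sum_jw_jf_j\le\xi^2$ on $E$. The indices with $f_j(z_j)<1-\xi$ have total weight at most $\xi$. Discard them and normalize the remaining weights. The resulting combination satisfies $\bar f\le(\xi^2+\xi)/(1-\xi)\le\varepsilon$ on $A$.

The set $D=\operatorname{conv}\{0,z_1,\dots,z_m\}\subset E$ is compact, so $\liminf_n\operatorname{dist}(x_n,D)\ge1$. After dropping finitely many terms, choose $g_n\in S_{X^*}$ with $g_n(x_n-y)\ge\operatorname{dist}(x_n,D)$ for all $y\in D$. Then $g_n(x_n-z_j)\to1$ and $\liminf_ng_n(x_n)\ge1$. Hence $\liminf_ng_n(z_j)\ge0$. □

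**Theorem 3.2.** *Let $0<t\le1$, $0<\tau_0\le\tau_1\le\dots\le\tau_N\le1$ and $L=(1+t+3\tau_N)/t$. Suppose that*
$$\tau_0\prod_{k=1}^N(1+\tau_k)>8\qquad\text{and}\qquad\sum_{k=0}^NL^{N-k}\omega_X(t,\tau_k)<\frac t2.\tag{3.1}$$
*Then $X$ is uniformly nonsquare and satisfies the (DL)-condition.*

*Proof.* Write $\omega_k=\omega_X(t,\tau_k)$. Since $L^N\ge2^N>8/\tau_0$, we have $\omega_0<t\tau_0$. If $X$ were not uniformly nonsquare, the inequalities $\|x\pm ty\|\ge\|x\pm y\|-(1-t)$ for $x,y\in S_X$ would give $\omega_0\ge t\tau_0$. This proves the first assertion.

Suppose that the (DL)-condition fails. Define
$$d_{-1}=0,\qquad d_k=Ld_{k-1}+2(\omega_k+\xi)/t\quad(0\le k\le N),$$
where $\xi>0$ is so small that $d_N\le1$. This is possible by (3.1). Note that $d_k\ge2d_{k-1}+2\xi$. Apply Lemma 3.1 with $\varepsilon=\tau_0\xi$, and let $g$ be a weak\* cluster point of $\{g_n\}$. Then $g(z_j)\ge0$ for all $j$.

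Call a pair $(\varphi,\psi)\in X^*\times X^*$ *$k$-admissible* if, for all $j$,
$$\|f_j+\varphi\|\le1+d_k,\qquad\limsup_n\|g_n+\psi\|\le1+d_k,\tag{3.2}$$
$$(f_j+\varphi)(z_j)\ge1-\tau_kd_k,\qquad\psi(z_j)\le\tau_kd_k.\tag{3.3}$$
We claim that if $1\le k\le N$ and $(\varphi,\psi)$ is $(k-1)$-admissible, then
$$\varphi'=\varphi+\tau_k(g+\psi),\qquad\psi'=\psi+\tau_k(\bar f+\varphi)\tag{3.4}$$
is a $k$-admissible pair.

Put $d=d_{k-1}$, $\tau=\tau_k$, $F_j=f_j+\varphi$ and $G_n=g_n+\psi$. Since $\{x_n\}$ is weakly null and $\tau_{k-1}\le\tau$,
$$\lim_nF_j(z_j-x_n)=F_j(z_j)\ge1-\tau d,\qquad\lim_nG_n(x_n-z_j)=1-\psi(z_j)\ge1-\tau d.\tag{3.5}$$
So both $\|F_j-\tau G_n\|$ and $\|G_n-\tau F_j\|$ have lower limit at least $1+\tau-2\tau d$. By (2.1), both $t\|F_j+\tau G_n\|$ and $t\|G_n+\tau F_j\|$ have upper limit at most
$$(1+t+\tau+\omega_k)(1+d)-(1+\tau-2\tau d)\le t+(1+t+3\tau)d+2\omega_k\le t(1+d_k).$$
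Now $f_j+\varphi'$ is a weak\* cluster point of $F_j+\tau G_n$, while $g_n+\psi'$ is a fixed convex combination of the functionals $G_n+\tau F_j$. This proves (3.2) for the new pair.

The limits in (3.5) are at most $1+d$. Hence $\varphi(z_j)\le d+\varepsilon$ and $\psi(z_j)\ge-d$. Therefore
$$(f_j+\varphi')(z_j)\ge1-2\tau d,\qquad\psi'(z_j)\le\tau(2d+2\varepsilon).$$
This gives (3.3) and proves the claim.

The pair $(0,0)$ is $0$-admissible. Also, $\liminf_n\|f_j-\tau_0g_n\|\ge1-\varepsilon+\tau_0$. By (2.1) and Lemma 3.1,
$$\limsup_n\|f_j+\tau_0g_n\|\le1+\frac{\omega_0+\varepsilon}t<1+d_0,\qquad\liminf_n(f_j+\tau_0g_n)(z_j)\ge1-\varepsilon>1-\tau_0d_0.$$
Hence $(\tau_0g_l,0)$ is $0$-admissible for some large $l$.

Apply (3.4) for $k=1,\dots,N$ to these two pairs. We obtain $N$-admissible pairs $(\varphi,\psi)$ and $(\tilde\varphi,\tilde\psi)$. At each step,
$$\varphi'+\psi'=(1+\tau_k)(\varphi+\psi)+\tau_k(g+\bar f).$$
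The final pairs therefore satisfy
$$(\tilde\varphi-\varphi)+(\tilde\psi-\psi)=\tau_0\prod_{k=1}^N(1+\tau_k)\,g_l.$$
The right side has norm greater than $8$. But (3.2) gives $\|\tilde\varphi-\varphi\|\le4$ and $\|\tilde\psi-\psi\|\le4$, a contradiction. □

Let $p>1$. The derivative of the quotient in (1.1) has the sign of the decreasing function $1-t^{p-1}-(t/(1+t))^{p-1}$. So the maximum is attained at a unique $t_p\in(0,1)$, and
$$t_p^{p-1}(1+\tau_p)=1,\qquad\text{where }\tau_p=(1+t_p)^{1-p}.\tag{3.6}$$
In particular, $\kappa_p>1+2^{-p}$. Let $N_p$ be the least integer with $\tau_p(1+\tau_p)^{N_p}>8$, and put
$$L_p=\frac{1+t_p+3\tau_p}{t_p},\qquad\mu_p=\frac{t_p}{6}\,L_p^{-N_p-1}.$$

**Theorem 3.3.** *If $C_{NJ}^{(p)}(X)\le\kappa_p+\mu_p$ for some $p>1$, then $X$ is uniformly nonsquare and satisfies the (DL)-condition.*

*Proof.* Write $t=t_p$, $\tau=\tau_p$ and $p'=p/(p-1)$, so that $\tau^{p'}=(1+t)^{-p}$. For $x,y\in B_X$, Hölder's inequality gives
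$$\begin{aligned}\|x+ty\|+\tau\|x-ty\|&\le(1+\tau^{p'})^{1/p'}\big((1+t)^p+1\big)^{1/p}(1+\mu_p/\kappa_p)^{1/p}\\&=(1+t+\tau)(1+\mu_p/\kappa_p)^{1/p}.\end{aligned}$$
Hence $\omega_X(t,\tau)\le3\mu_p$. Since $L_p\ge2$, we have $\sum_{k=0}^{N_p}L_p^k<L_p^{N_p+1}$. So Theorem 3.2 applies with $N=N_p$ and the constant sequence $\tau,\dots,\tau$. □

**Theorem 3.4.** *If $\Gamma(X)>1/2$, then $X$ is uniformly nonsquare and satisfies the (DL)-condition.*

*Proof.* Choose $b>a>1$ and $s_0\in(0,1)$ such that $2\delta_X(1+s)\ge bs/\log_2(1/s)$ for $0<s\le s_0$. If $\tau\le\min\{1,2\delta_X(1+s_0)\}$, then $\tau s\le2\delta_X(1+s)$ whenever $2^{-b/\tau}\le s\le1$. By (2.2), $\omega_X(\tau)\le2^{-b/\tau}$ for these $\tau$.

In Theorem 3.2 take $t=1$ and $\tau_k=a/(M+N-k)$, so that $L=2+3a/M$. Fix an integer $M$ so large that the preceding bound applies to all $\tau\le a/M$, that $L2^{-b/a}<1$, and that
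$$\frac{2^{-bM/a}}{1-L2^{-b/a}}<\frac12.$$
The left side bounds the sum in (3.1) for every $N$. On the other hand,
$$\tau_0\prod_{k=1}^N(1+\tau_k)=\frac a{M+N}\prod_{j=M}^{M+N-1}\Big(1+\frac aj\Big)$$
has order $N^{a-1}$, so it exceeds $8$ for large $N$. □

Uniformly nonsquare spaces are reflexive, so Theorem 2.1 yields the following consequences.

**Corollary 3.5.** *Suppose that $C_{NJ}^{(p)}(X)\le\kappa_p+\mu_p$ for some $p>1$, or that $\Gamma(X)>1/2$. If $E\subset X$ is nonempty, bounded, closed and convex, then every nonexpansive mapping $T:E\to KC(E)$ has a fixed point.*

**Corollary 3.6.** *Under either hypothesis of Corollary 3.5, $X$ has normal structure. In particular, this holds if $\delta_X(1+s)\ge cs$ for some $c>0$ and all small $s>0$.*

We turn to sharpness. A *profile* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $v-1\le\Phi(v)\le v$ for all $v$.

**Theorem 3.7.** *For every $\nu\in(0,1)$ there are constants $\sigma_0,\varepsilon_0\in(0,1)$ and $C>0$ with the following property. For every profile $\Phi$ and every $\varepsilon\in(0,\varepsilon_0]$, there is a reflexive space $X$ without normal structure such that*

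(a) $\omega_X(\sigma_0)\le\sigma_0/2$;

(b) $\omega_X(\sigma)\le C\varepsilon\sigma$ *for* $0<\sigma\le\varepsilon^2$;

(c) $\omega_X(\sigma)\le\max\big\{\Phi(\sigma^\nu),\ \sup_{v\ge0}\,[\Phi(v)-2\Phi(e^{-\sigma/\nu}v)]\big\}$ *for* $0<\sigma\le\varepsilon^2$.

*Proof.* **Step 1: the space.** Fix $r>2$ with $1-2/r>\nu$. Using Lemma 2.3 for this $r$, put
$$\alpha_1=\alpha(1/8),\qquad K=\frac2{\alpha_1},\qquad\beta=1-\frac1{8K},\qquad\sigma_0=\frac1{3K},$$
$$\alpha_2=\alpha\Big(\frac{1-\beta}8\Big),\qquad\eta=1-\alpha_2,\qquad\gamma=\frac2{\alpha_2}.$$
We require $\varepsilon_0\gamma\le\alpha_2$ and $\varepsilon_0^2\le\sigma_0$. Below, $\varepsilon_0$ is decreased finitely many times, always depending only on $\nu$.

For $a>0$ and $b\ge0$, let $\Delta(a,b)=a\Phi(\gamma b/a)$ and $\Delta(0,b)=\gamma b$. A profile is a supremum of functions $\lambda v-\mu$ with $\lambda,\mu\in[0,1]$, and $\Delta$ is the supremum of the corresponding functions $\lambda\gamma b-\mu a$. Thus $\Delta$ is sublinear. It is nonincreasing and $1$-Lipschitz in $a$, and nondecreasing and $\gamma$-Lipschitz in $b$. Also,
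$$(\gamma b-a)^+\le\Delta(a,b)\le\gamma b.$$

Let $e_j$ be the unit vectors of $\ell_r$, and write $|h|_j=|h-h_je_j|$. The formula
$$P(h)=\max\Big\{\eta|h|,\ \sup_j\big[h_j+\varepsilon\Delta(h_j,|h|_j)\big]\Big\}\qquad(h\in\ell_r^+)$$
defines a gauge with $\|h\|_\infty\le P(h)\le(1+\alpha_2)|h|$ and $P(e_j)=1$. Let $V=\max\{V_0,V_1,V_2\}$, where
$$V_0(f)=\|f^+\|_\infty+\|f^-\|_\infty,\qquad V_1(f)=P(f^+)+\beta|f^-|,\qquad V_2(f)=\beta|f^+|+P(f^-).$$
Then $V$ is a norm on $\ell_r$, and
$$\frac{\eta+\beta}2\big(|f^+|+|f^-|\big)\le V(f)\le(1+\alpha_2)\big(|f^+|+|f^-|\big).\tag{3.7}$$

Let $X=(\ell_r,V)^*$. This space is reflexive, with dual $(\ell_r,V)$. Since $V\ge V_0$, the coordinate functionals satisfy $\|e_j^*-e_k^*\|\le1$. Since $V(e_j)=1$, every $x\in X$ satisfies $\|e_j^*-x\|\ge1-x(e_j)\to1$. The closed convex hull of $\{e_j^*\}$ therefore shows that $X$ lacks normal structure.

**Step 2: proof of (a).** Let $V(f)=1$ and $V(g)=\sigma\le\sigma_0$, and put
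$$S=V(f+g)+V(f-g)-2.$$
By Lemma 2.2 and convexity, $\omega_X(\sigma)$ is the supremum of $(S-\sigma)^+$ over such pairs. Replacing $f$ by $-f$ if necessary, assume $|f^-|\le|f^+|$. From (3.7) and $V\ge V_0$,
$$|f^+|\ge\frac13,\qquad|g|\le|g^+|+|g^-|\le\frac{2\sigma}{\eta+\beta}\le2\sigma,\qquad\|g^+\|_\infty+\|g^-\|_\infty\le\sigma.\tag{3.8}$$

Call $V_i$ *active* at $F$ if $V_i(F)=V(F)$. Each $V_i(F)$ has the form $Q(F^+)+R(F^-)$ with gauges $Q,R\le(1+\alpha_2)|\cdot|$. If $V_i$ is active at $F$, then $Q(F^+)\ge\beta|F^+|$ and $R(F^-)\ge\beta|F^-|$. For $V_0$, this follows by comparing it with $V_1$ and $V_2$ and using $P\ge\|\cdot\|_\infty$.

Choose active pairs $(Q_1,R_1)$ at $f+g$ and $(Q_2,R_2)$ at $f-g$. Since $Q_i(f^+)+R_i(f^-)\le1$, we have $S\le S_++S_-$, where
$$S_+=Q_1((f+g)^+)+Q_2((f-g)^+)-Q_1(f^+)-Q_2(f^+),$$
$$S_-=R_1((f+g)^-)+R_2((f-g)^-)-R_1(f^-)-R_2(f^-).$$
As $|g|\le\alpha_1K\sigma\le\alpha_1|f^+|$, Lemma 2.3 gives $S_+\le\sigma/4$. Sublinearity gives
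$$S_-\le R_1(g^-)+R_2(g^+)\le(1+\alpha_2)\sigma/\beta\le5\sigma/4.\tag{3.9}$$
This proves (a).

**Step 3: the cases in which $S\le\sigma$.** From now on, $\sigma\le\varepsilon^2$. If $|f^-|\ge K\sigma$, then Lemma 2.3 applied to $-f$ and $-g$ gives $S_-\le\sigma/4$, so $S\le\sigma$.

Assume therefore that $|f^-|<K\sigma$. For $F=f\pm g$ and small $\varepsilon_0$,
$$V_1(F)-V_2(F)\ge(\eta-\beta)|F^+|-|F^-|>0.$$
So $V_2$ is active at neither point. If $V_1$ is active at both, we may use Lemma 2.3 with $\alpha_2$, again for small $\varepsilon_0$. Together with (3.8) and the first inequality in (3.9), it yields
$$S\le\frac{1-\beta}4\,\sigma+\frac{2\beta}{\eta+\beta}\,\sigma\le\sigma,$$
because $\eta-\beta\ge\frac78(1-\beta)$.

Replacing $g$ by $-g$ if necessary, we may now assume that $V_0$ is active at $f-g$. Choose $i$ with $f_i=\|f^+\|_\infty$, and put $a=f_i$ and $h=|f^+|_i$. Since $V_0(f-g)\ge1-\sigma$, we have $1-(K+3)\sigma\le a\le1$. Moreover,
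$$a+\varepsilon\Delta(a,h)+\beta|f^-|\le V_1(f)\le1,\tag{3.10}$$
so $\gamma h\le a+(K+3)\varepsilon$.

For small $\varepsilon_0$, both vectors $F=f\pm g$ therefore satisfy $|F^+|_i\le2F_i/\gamma=\alpha_2F_i$. It follows that $\eta|F^+|\le F_i$, and that for $j\ne i$,
$$F_j^++\varepsilon\Delta(F_j^+,|F^+|_j)\le3\alpha_2F_i\le F_i.$$
Hence
$$\|F^+\|_\infty=F_i,\qquad P(F^+)=F_i+\varepsilon\Delta(F_i,|F^+|_i)\qquad(F=f\pm g).\tag{3.11}$$
If $V_0$ is also active at $f+g$, then $S_+=0$ and $S_-\le\|g^-\|_\infty+\|g^+\|_\infty\le\sigma$.

**Step 4: the remaining case.** Here $V_1$ is active at $f+g$ and $V_0$ is active at $f-g$. By (3.11), $2+S=\sup_mT_m$, where
$$T_m=2a+\varepsilon\Delta\big(a+g_i,|(f+g)^+|_i\big)+\beta|(f+g)^-|+g_m-f_m.$$
Fix $m$ and put $D=\varepsilon\Delta(g_m^+,|g^+|_m)$. Then $D\le2\varepsilon\gamma\sigma\le\sigma/2$. Consider the convex function
$$\chi(k)=k_m+g_m+\beta|(k-g)^+|\qquad(k\in\ell_r^+).$$
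We have $\chi(0)\le V_1(g)-D\le\sigma-D$. If $|k|=K\sigma$, then Lemma 2.3 with both gauges equal to $|\cdot|$ gives
$$\chi(k)\le|(k+g)^+|+|(k-g)^+|\le2K\sigma+\frac\sigma4=2\beta|k|+\frac\sigma2.$$
By convexity along rays, $\chi(k)\le2\beta|k|+\sigma-D$ whenever $|k|\le K\sigma$. Take $k=f^-$. Since $(f+g)^-\le(f^--g)^+$, we obtain
$$\beta|(f+g)^-|+g_m-f_m\le2\beta|f^-|+\sigma-D-f_m^+.\tag{3.12}$$

Next put $H=(h^r+\sigma^r)^{1/r}$. The vector obtained from $f^+$ by deleting the coordinates $i$ and $m$ is disjoint from $g_m^+e_m$. Using this and (3.8), we get
$$|(f+g)^+|_i\le H+|g^+|_m+f_m^+,\qquad a+g_i\ge(a-\sigma)+g_m^+.$$
The monotonicity and sublinearity of $\Delta$, with $\varepsilon\gamma\le1$, now give
$$\varepsilon\Delta\big(a+g_i,|(f+g)^+|_i\big)\le\varepsilon\Delta(a-\sigma,H)+D+f_m^+.\tag{3.13}$$
Adding (3.12) and (3.13) and using (3.10), we conclude that
$$S-\sigma\le\varepsilon\big[\Delta(a-\sigma,H)-2\Delta(a,h)\big].\tag{3.14}$$

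Since $H\le h+\sigma$, the bracket is at most $(1+\gamma)\sigma$. This proves (b) with $C=1+\gamma$.

For (c), put $u=\gamma h/a$ and $v=\gamma H/(a-\sigma)$. The bracket in (3.14) is at most $a[\Phi(v)-2\Phi(u)]$. Let $\varepsilon_0$ be small. If $h<\sigma^{1-2/r}$, then $v\le4\gamma\sigma^{1-2/r}\le\sigma^\nu$. Otherwise $(\sigma/h)^r\le\sigma^2$, and
$$\frac vu\le(1+\sigma^2)\frac a{a-\sigma}=1+\sigma+O(\sigma^2)\le e^{\sigma/\nu}.$$
As $\Phi$ is nondecreasing, (c) follows in both cases. □

**Theorem 3.8.** *Let $\theta_p$ be the threshold for the (DL)-condition, for property (D), or for normal structure. Then $\theta_p\ge\kappa_p+\mu_p$ for every $p>1$, and*
$$\lim_{p\to\infty}\frac1{p\,2^{p-1}}\ln\frac1{\theta_p-\kappa_p}=(\ln2)^2.$$

*Proof.* The first assertion follows from Theorem 3.3 and Corollary 3.6.

For $p\ge2$, (3.6) gives $t_p\ge1/(1+\tau_p)\ge\max\{1/2,1-\tau_p\}$. Thus $\tau_p\le(2/3)^{p-1}$, and then $\tau_p\sim2^{1-p}$. It follows that $L_p\to2$ and $N_p\sim(\ln2)\,p\,2^{p-1}$. Hence
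$$\ln(1/\mu_p)\sim(\ln2)^2\,p\,2^{p-1},$$
so the upper limit in the statement is at most $(\ln2)^2$.

For the converse, fix $\nu\in(0,1)$. For large $p$, put
$$\varepsilon=p^{-2},\qquad\sigma=\frac{2^{1-p}}\nu,\qquad q=\frac{\nu\ln2}\sigma,\qquad\Phi(v)=(1+v^q)^{1/q}-1.$$
Then $\Phi$ is a profile, $\varepsilon\le\varepsilon_0$ and $\sigma\le\varepsilon^2$. Let $X$ be given by Theorem 3.7. The function $w\mapsto(1+w)^{1/q}-1$ is concave and vanishes at $0$. Since $e^{-q\sigma/\nu}=1/2$, we have $\Phi(v)\le2\Phi(e^{-\sigma/\nu}v)$. So (c) gives
$$\omega_X(\sigma)\le\Phi(\sigma^\nu)\le\sigma^{\nu q}.\tag{3.15}$$
We claim that, for large $p$,
$$C_{NJ}^{(p)}(X)\le\kappa_p+p\,\omega_X(\sigma).\tag{3.16}$$

By symmetry and homogeneity, it suffices to consider $x,y\in S_X$ and $t\in[0,1]$ such that the numbers $a=\|x+ty\|$ and $b=\|x-ty\|$ satisfy
$$a\ge b,\qquad a^p+b^p>\kappa_p\,2^{p-1}(1+t^p).$$
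Then $b>1$ by (1.1), and hence $t>0$. Put $c=1+t-a\ge0$. By (2.2),
$$\tau(b-1)\le c+\omega_X(\tau)\qquad(0<\tau\le1).\tag{3.17}$$
We use this at three values of $\tau$. All estimates below are uniform in $x$, $y$ and $t$.

First, $a^p>2^{p-2}$, so $c\le2-a=o(1)$. Taking $\tau=\sigma_0$ and using (a), we get $b\le8/5$ for large $p$. The power mean inequality gives
$$2^{p-1}(1+t^p)\ge\big((1+t)^2+(1-t)^2\big)^{p/2}\ge(1+t)^p+(1+t)^{p-2}(1-t)^2.$$
Therefore $b^p\ge a^{p-2}\big(c+(1-t)^2\big)$, and so
$$c+(1-t)^2\le16(4/5)^p.$$
Thus $2-a=c+(1-t)$ is exponentially small, and $\sigma a^{p-1}\to1/\nu$.

Second, take $\tau=\varepsilon^2$ and use (b). This gives $b-1\le p^4c+Cp^{-2}=O(p^{-2})$, so $b^{p-1}\to1$. In particular, $b^{p-1}\le\sigma a^{p-1}$ for large $p$.

Third, take $\tau=\sigma$. Then
$$b^p-1\le p\,b^{p-1}(b-1)\le p\,a^{p-1}\big(c+\omega_X(\sigma)\big)\le(1+t)^p-a^p+p\,2^{p-1}\omega_X(\sigma).$$
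Rearranging and dividing by $2^{p-1}(1+t^p)$ proves (3.16).

The space $X$ is reflexive and lacks normal structure. By Theorem 2.1 it fails all three properties. Hence (3.15) and (3.16) give
$$\ln\frac1{\theta_p-\kappa_p}\ge\nu q\ln\frac1\sigma-\ln p=(\nu^3+o(1))(\ln2)^2\,p\,2^{p-1}.$$
Letting $\nu\to1$ completes the proof. □

**Theorem 3.9.** *For every $c<1/2$ there is a reflexive space $X$ without normal structure such that $\Gamma(X)>c$.*

*Proof.* Choose $\nu\in(0,1)$ with $\nu^4/2>c$. Choose $v_0\in(0,1)$ so small that $\exp(-v^{-1/\nu})$, with value $0$ at $v=0$, is convex and has slope at most $1$ on $[0,v_0]$. Continue this function beyond $v_0$ by its tangent line, and let $\Phi$ be the maximum of the result and $v-1$. Then $\Phi$ is a profile. Let $X$ be given by Theorem 3.7 with $\varepsilon=\varepsilon_0$.

Let $\sigma$ be small, so that $\Phi(\sigma^\nu)=e^{-1/\sigma}$. For $v\ge v_0$, the bound $\Phi(v)/v\ge\Phi(v_0)/v_0$ and the Lipschitz property give
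$$\Phi(v)-\Phi(e^{-\sigma/\nu}v)\le\sigma v/\nu\le\Phi(v)/2.$$
So these $v$ contribute nothing in (c). For $0<v\le v_0$, put $w=v^{-1/\nu}$. Then
$$\Phi(v)-2\Phi(e^{-\sigma/\nu}v)=e^{-w}-2\exp\big(-we^{\sigma/\nu^2}\big).$$
This is positive only if $w(e^{\sigma/\nu^2}-1)>\ln2$, which for small $\sigma$ forces $w>\nu^3(\ln2)/\sigma$. Hence (c) gives $\omega_X(\sigma)\le2^{-\nu^3/\sigma}$ for all small $\sigma$.

Finally, take $\sigma=\nu^4/\log_2(1/s)$ in (2.2). For small $s$,
$$2\delta_X(1+s)\ge\frac{\nu^4s}{\log_2(1/s)}-s^{1/\nu}.$$
Therefore $\Gamma(X)\ge\nu^4/2>c$. □

**Remark 3.10.** Theorem 3.8 does not give the exact value of $\theta_p$ for a fixed $p$. At $p=2$, the normal structure bound $(1+\sqrt3)/2$ of [5, 16] is better than that of Corollary 3.6. The case $\Gamma(X)=1/2$ is left undecided. Our sharpness statements concern the three geometric properties; we do not assert that the spaces of Theorem 3.7 fail the fixed point property.
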